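# A graphical criterion for robust Lyapunov functions that withstand catalysts, dimers and relay steps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Al-Radhawi showed that a linear reaction network keeps a Robust Lyapunov Function (RLF) when catalysts and dimers are added to it. We replace linearity by a graphical condition, the existence of a *dominant splitting*, which allows general stoichiometric coefficients and both reversible and irreversible reactions. The condition can be tested in polynomial time and gives an explicit piecewise linear RLF. It is inherited when species pass to or from reactions through chains of conversion steps, which we call relays. Conversely, it is necessary if all relay extensions are to have RLFs satisfying a common normalization. For conservative networks, and for networks with unit stoichiometric coefficients, this converse needs no normalization. Throughout, the kinetics are monotone, a positive flux exists, no species occurs on both sides of a reaction, and an RLF is a function of $\dot x$.

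## 1 Introduction

A model of a Biological Interaction Network (BIN) is uncertain in two ways. Its rate laws are seldom known, and its list of reactions omits steps such as transport and changes of conformation. Robust Lyapunov Functions address the first difficulty, since one function serves for all monotone kinetics. The basic examples are the Sum-of-Currents (SoC) function of compartmental systems [1] and the Max-Min function [2]. Other piecewise linear (PWL) RLFs, including weighted SoC functions, can be sought one network at a time by linear programs or iterative algorithms [2–5].

The second difficulty calls for criteria that survive changes in the graph. The main theorem of Al-Radhawi [6, Theorem 4] is of this kind: the SoC function of a *linear* network remains an RLF after any addition of catalysts and dimers. The same paper treats Max-Min networks separately. Duvall, Al-Radhawi, Jatkar and Sontag [7] later proved weak contractivity for reversible networks whose stoichiometry matrix, up to scaling and repetition of rows and scaling of columns, has entries $0,\pm1$ and at most two nonzero entries in every column or in every row.

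These results leave two questions. Which other networks accept a given set of catalysts and dimers, and can SoC and Max-Min parts occur in the same network? And how far can a criterion go if, like linearity, it is insensitive to omitted conversion steps?

We show that it suffices to split the network into an upstream part whose columns are diagonally dominant and a downstream part whose rows are diagonally dominant, subject to a condition on the edges between them (Theorem 2). This contains the main theorem of [6] and the stoichiometric class of [7]. It also covers networks outside both, such as two modification stars feeding a processive enzyme.

We then show that the condition is exact (Theorem 3). It holds if and only if all relay extensions have RLFs with a common normalization. The normalization can be dropped for conservative networks and for networks with unit coefficients. The converse covers RLFs that are neither convex nor PWL.

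Section 2 fixes the notation and standing assumptions. Section 3 introduces dominant splittings, and Section 4 states the main result. Section 5 records consequences for global stability, and Section 6 gives applications. The longer proofs are in the Appendix.

## 2 Background and Notation

### 2.1 Biological Interaction Networks

A network $\mathscr N$ has species $X_1,\dots,X_n$ and reactions
$$\mathbf R_j:\ \sum_i\alpha_{ij}X_i\longrightarrow\sum_i\beta_{ij}X_i,\qquad j=1,\dots,\nu,$$
some of which are declared reversible. The stoichiometry matrix $\Gamma$ has entries $\gamma_{ij}=\beta_{ij}-\alpha_{ij}$, so a reversible reaction contributes *one* column. The network has *unit coefficients* if all $\gamma_{ij}\in\{0,\pm1\}$. We write $i,k$ for species and $j,l$ for reactions.

The kinetics are *admissible* if each direction of each reaction has a nonnegative $C^1$ rate that depends only on its reactants, vanishes when one of them is absent, and has positive partial derivatives in them when all are present. The vector of net rates is $\xi$, and $z=\Gamma\xi$ is the vector of *currents* $\dot x_i$. As in [6], we assume:

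* **AS1.** There is a positive flux, that is, a vector in $\ker\Gamma$ that is positive on the irreversible reactions.
* **AS2.** No species occurs on both sides of a reaction.

Adding a *dimer* or a *catalyst* for $X_i$ means adding a species whose row is, respectively, a positive or a negative multiple of row $i$. In [6] the multiples are $\pm1$. Throughout, $\tilde{\mathscr N}$ is obtained from $\mathscr N$ by finitely many such additions. The rates of $\tilde{\mathscr N}$ depend on the new species, but $\Gamma$ and $z$ continue to refer to the species of $\mathscr N$. A network is *conservative* if some combination of all its concentrations with positive coefficients is unchanged by every reaction.

### 2.2 Graphical representation

We use a directed species-reaction graph in the style of [8]. Its nodes are the species and reactions of $\mathscr N$, and its *edges* are the pairs $(i,j)$ with $\gamma_{ij}\ne0$. An edge is *two-way* if $X_i$ is a reactant of $\mathbf R_j$, or $\mathbf R_j$ is reversible, or $X_i$ has a catalyst. Otherwise it is *one-way*. Every edge can be traversed from $j$ to $i$, and a two-way edge also from $i$ to $j$.

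A *component* is a strongly connected component of this graph. Consider a node with at least three edges inside its component, at least two of which are two-way. We call it a *join* if it is a reaction, and a *branch* if it is a species.

### 2.3 Robust Lyapunov Functions

An *RLF* for $\tilde{\mathscr N}$ is a function $V(x)=\hat V(z)$ that is non-increasing along solutions for all admissible kinetics. Here $\hat V$ is locally Lipschitz on $\operatorname{Im}\Gamma$, does not depend on the kinetics, vanishes at $0$, and is positive elsewhere. The SoC and Max-Min functions have this form.

For each two-way edge, define the *move*
$$Q_{ij}\xi=\xi-\frac{(\Gamma\xi)_i}{\gamma_{ij}}\,\mathbf e_j,\qquad P_{ij}z=z-\frac{z_i}{\gamma_{ij}}\,\Gamma\mathbf e_j .$$
It resets $\xi_j$ so that $z_i=0$, and $\Gamma Q_{ij}=P_{ij}\Gamma$. The following reduction is essentially known [3, 4]. The Appendix proves the version we need.

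**Lemma 1.** *If $\hat V$ defines an RLF, then $\hat V(P_{ij}z)\le\hat V(z)$ for all moves, and the products of the $P_{ij}$ are uniformly bounded on $\operatorname{Im}\Gamma$. Conversely, a norm on $\operatorname{Im}\Gamma$ that no move increases defines an RLF.*

## 3 Dominant Splittings

### 3.1 Definition

Partition the nodes into an upstream set $U$ and a downstream set $D$, either of which may be empty. Let $\Gamma_U,\Gamma_D$ be the corresponding submatrices. Give weights $w_i>0$ to the species in $U$ and $v_j>0$ to the reactions in $D$.

A two-way edge $(i,j)$ inside $U$ gives the reaction $j$ the *gap*
$$w_i|\gamma_{ij}|-\sum_{k\in U,\,k\ne i}w_k|\gamma_{kj}|,$$
and a two-way edge $(i,j)$ inside $D$ gives the species $i$ the gap
$$|\gamma_{ij}|v_j-\sum_{l\in D,\,l\ne j}|\gamma_{il}|v_l .$$
A reaction of $U$ or a species of $D$ is *tight* if it has a zero gap, and *slack* otherwise. A tight reaction is *dependent* if its column in $\Gamma_U$ lies in the span of the other tight columns. A tight species is *dependent* if its row in $\Gamma_D$ lies in the span of the other tight rows.

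**Definition 1.** These data form a *dominant splitting* of $\tilde{\mathscr N}$ if:

* **DS1.** Every edge between $U$ and $D$, called a *crossing edge*, is one-way and leads from a reaction in $U$ to a species in $D$.
* **DS2.** All gaps are nonnegative.
* **DS3.** Every crossing edge has a slack end and no dependent end.

### 3.2 Existence of Lyapunov functions

For each species $i$ on a crossing edge, choose a vector $u^i$ indexed by the reactions in $D$. If $i$ is slack, let $u^i=0$. If $i$ is tight, require $(\Gamma_Du^i)_k=\delta_{ik}$ for all tight $k$, which is possible by DS3. Fix $\varepsilon>0$ such that every positive gap is at least $2\varepsilon$, and set
$$\Psi(\xi)=\sum_{i\in U}w_i|(\Gamma\xi)_i|+\varepsilon\sum_{j\in U\text{ slack}}|\xi_j|,\qquad \eta=\xi_D+\sum_{(i,j)\text{ crossing}}\gamma_{ij}\xi_j\,u^i,$$
$$\Phi(\xi)=\Lambda\Psi(\xi)+\max\Big\{\Lambda\Psi(\xi),\ \max_{j\in D}|\eta_j|/v_j\Big\}.$$

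**Theorem 2.** *Suppose that $\tilde{\mathscr N}$ has a dominant splitting. Then, for sufficiently large $\Lambda$,*
$$\hat V(z)=\min\{\Phi(\xi):\Gamma\xi=z\}\tag{1}$$
*is a polyhedral norm on $\operatorname{Im}\Gamma$ and defines a PWL RLF for $\tilde{\mathscr N}$. If there are no crossing edges, one may instead take $\Phi=\sum_{i\in U}w_i|z_i|+\max_{j\in D}|\xi_j|/v_j$.*

**Remark 1.** Several earlier classes correspond to $U$ or $D$ being empty.

* For linear $\mathscr N$, take $D=\emptyset$ and $w=\mathbf 1$. This gives $V=\sum_i|\dot x_i|$ for every choice of catalysts and dimers, which is [6, Theorem 4].
* The matrices of [7] have such splittings with every edge two-way.
* Suppose that all reactions are irreversible, there are no catalysts, and each species has one consumer. Take $U=\emptyset$ and let $v$ be a positive flux. If the flux is unique up to scaling, (1) is half the Max-Min function of [2]. Theorem 2 does not need uniqueness.

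## 4 Stability-Preserving Graph Modifications

### 4.1 Definitions

**Definition 2.** To insert $q\ge1$ *relays* on an edge $(i,j)$, replace $X_i$ in $\mathbf R_j$ by a new species $Y_1$. If $X_i$ is a product of an irreversible $\mathbf R_j$, add
$$Y_1\to\cdots\to Y_q\to X_i .$$
Otherwise add
$$Y_1\rightleftharpoons\cdots\rightleftharpoons Y_q\rightleftharpoons X_i .$$
A *relay extension* of $\tilde{\mathscr N}$ is formed by inserting any number of relays, possibly none, on each edge of $\mathscr N$, and then adding the catalysts and dimers. Each new species receives a catalyst exactly when $X_i$ has one.

Relays preserve AS1 and AS2. They also preserve linearity, so the class in [6, Theorem 4] is closed under them. To compare the RLFs of different extensions, we use the normalization
$$\|\Gamma\xi\|_\infty\le\hat V(\Gamma\xi)\le c\,\|\xi\|_1\quad\text{for all }\xi,\tag{2}$$
where $\Gamma$ is the matrix of the extension. The SoC function of every linear network satisfies (2) with $c=2$.

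### 4.2 Main Result

**Theorem 3.** *Let $\mathscr N$ satisfy AS1 and AS2, and let $\tilde{\mathscr N}$ be obtained from it by adding catalysts and dimers. The following are equivalent:*

1. *$\tilde{\mathscr N}$ has a dominant splitting.*
2. *For some $c$, every relay extension has a PWL RLF satisfying (2).*
3. *For some $c$, every relay extension has an RLF satisfying (2).*

*If $\tilde{\mathscr N}$ is conservative or $\mathscr N$ has unit coefficients, they are also equivalent to:*

4. *Every relay extension has an RLF.*

*With unit coefficients, it suffices that the extension with six relays on each edge has an RLF. In all cases, statement 1 can be decided in polynomial time.*

The proof also yields an obstruction that needs no normalization.

**Corollary 4.** *If a component contains both a join and a branch, then some relay extension has no RLF.*

*Proof.* Combine Lemma 1 with Lemma 8 of the Appendix. ∎

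### 4.3 Enzymatic modifications

An *enzymatic modification* replaces a reaction $A\to B$ between complexes by $A+E\rightleftharpoons C\to B+E$, where $E$ and $C$ are new. The next result extends [6, Corollary 5] to nonlinear base networks.

**Corollary 5.** *Let $\mathscr N$ be written with irreversible reactions only. Assume that the species have positive masses and that only inflow reactions increase the total mass. Let $D$ be the set of nodes reachable from reactions with two or more reactant species, and assume that each species in $D$ has exactly one consumer. Then enzymatic modification of any set of reactions of $\mathscr N$ gives a network with a PWL RLF.*

*Proof.* Regard $E$ as a catalyst for $C$ in $A\rightleftharpoons C\to B$. Put $C$ and both steps on the same side as the reaction they replace. Let $v$ be a positive flux and $w$ the mass, with $w_C$ the larger of the masses of $A$ and $B$. Then DS1 holds by the definition of $D$.

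The gap of a species in $D$ is the flux it receives from $U$. A gap of a reaction in $U$ is at least the mass it sends to $D$. So DS2 holds and both ends of each crossing edge are slack. Theorem 2 applies. ∎

## 5 Global Stability

The known consequences of a PWL RLF apply to the new class. A network is *robustly non-degenerate* if its Jacobian on the stoichiometric subspace is nonsingular at positive states for all admissible kinetics.

**Corollary 6.** *Suppose that $\tilde{\mathscr N}$ has a dominant splitting. Then the distance, in the norm (1), between two solutions in one stoichiometric class never increases. If $\tilde{\mathscr N}$ is also robustly non-degenerate, every positive steady state is globally asymptotically stable in its class.*

*Proof.* As in [9], the mean value theorem shows that the difference of two such solutions satisfies equation (3) of the Appendix, along which the norm cannot increase. The second assertion holds for every robustly non-degenerate network with a PWL RLF, by the theorem of Blanchini and Giordano [10] as stated in [6, Section 5.3]. ∎

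## 6 Applications

### 6.1 Oligomerization and fragmentation

Let $X_a$ be an oligomer of $a$ units. Take any finite set of reactions $2X_a\to X_{2a}$ and $X_{a+b}\to X_a+X_b$ that has a positive flux, and give any of them its own enzyme. Corollary 5 applies with $D=\emptyset$. The RLF is the sum of the absolute currents of the oligomers and intermediate complexes, weighted by size.

### 6.2 Two PTM stars feeding a processive enzyme

A post-translational modification (PTM) star [6] consists of cycles
$$S+E_a\rightleftharpoons C_a\to P_a+E_a,\qquad P_a+F_a\rightleftharpoons C_a'\to S+F_a .$$
Its enzymes are catalysts added to a linear network. Take two stars of any size, with substrates $S$ and $S'$, and add
$$\emptyset\rightleftharpoons S,\qquad \emptyset\rightleftharpoons S',\qquad S+S'\to H,$$
$$H+E\rightleftharpoons H_1\rightleftharpoons\cdots\rightleftharpoons H_p\to M+E,\qquad M\to\emptyset,\qquad p\ge2 .$$
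The species $S$ occurs in more than two pairwise non-proportional columns. The binding reaction involves the pairwise non-proportional rows of $H$, $E$ and $H_1$. The network therefore lies outside the classes of [6, Theorem 4] and [7].

Let $U$ contain the stars, their exchanges with $\emptyset$, and the association $S+S'\to H$. Let all weights be $1$. The only crossing edge joins the association to $H$, which is slack. The sum of the rows of the first star vanishes on every tight column except that of the association, so the association is not dependent. Hence this network and all its relay extensions have PWL RLFs.

Now add $H\to\emptyset$. The binding reaction has three two-way edges, so it must lie in $D$, and so must $H$. Since $H$ now has two two-way edges, it is tight and has no third edge inside $D$. The association then lies in $U$ and is also tight, which violates DS3. By Theorem 3, the extension with six relays per edge has no RLF.

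### 6.3 A processive enzyme inside a star

In a star with at least two cycles, give one enzyme acting on $S$ two consecutive intermediate complexes. Its binding reaction becomes a join, and $S$ is a branch in the same component. By Corollary 4, some relay extension has no RLF.

## 7 Conclusion

Dominant splittings replace linearity in the theorem on catalysts and dimers, and they combine the SoC and Max-Min constructions in one function. In the sense of Theorem 3, no more general criterion is insensitive to relays. The converse has two limits. For networks that are neither conservative nor have unit coefficients, it requires the normalization (2). Also, it concerns the family of relay extensions: a particular network that fails the criterion may still be stable, or even have an RLF.

## Appendix: Proofs

### Proof of Lemma 1

A reactant of either direction of $\mathbf R_j$ in $\tilde{\mathscr N}$ is some $X_i$, or a dimer or catalyst of it. By AS2, it contributes to $\dot\xi_j$ a nonnegative multiple of $-z_i/\gamma_{ij}$. The pairs $(i,j)$ that arise are exactly the two-way edges. Hence
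$$\dot z=\sum_{(i,j)\text{ two-way}}\rho_{ij}(t)(P_{ij}-I)z,\qquad\rho_{ij}\ge0 .\tag{3}$$
For small $h>0$, the vector $z+h\dot z$ is a convex combination of $z$ and the $P_{ij}z$. A norm that no move increases therefore has nonpositive Dini derivative along (3), and defines an RLF.

Now let $\hat V$ define an RLF. At $x=\mathbf 1$, the rates and their partial derivatives in the reactants can be given arbitrary positive values. To do so, use products of the functions $x^a$ for $a\ge1$ and $x/(a+(1-a)x)$ for $0<a<1$. By AS1, every $z\in\operatorname{Im}\Gamma$ thus occurs with every positive $\rho$.

The upper Dini derivative of $\hat V$ is continuous in the direction, so it is nonpositive in each direction $(P_{ij}-I)z$. Hence $\hat V$ is non-increasing along the segment from $z$ to $P_{ij}z$, which is traced by the flow of $P_{ij}-I$.

Choose $\delta<1$ such that $\hat V$ is smaller on the $\delta$-ball than anywhere on the unit sphere. A path of such segments starting in that ball cannot reach the sphere. So all products have norm at most $1/\delta$. ∎

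### Proof of Theorem 2

By DS1, $\Psi$ depends only on $\xi_U$. Let $j$ be a tight reaction on a crossing edge. By DS3, there is a vector $p^j$ with $((p^j)^T\Gamma_U)_l=\delta_{jl}$ for all tight $l$. Then
$$\xi_j=(p^j)^Tz_U-\sum_{l\in U\text{ slack}}((p^j)^T\Gamma_U)_l\,\xi_l .$$
So $|\xi_j|$ is bounded by a multiple of $\Psi$ for every reaction on a crossing edge, tight or slack.

For $k\in D$ we have
$$z_k=(\Gamma_D\eta)_k+g_k,\qquad g_k=\sum_{(i,j)\text{ crossing}}\gamma_{ij}\xi_j\big(\delta_{ik}-(\Gamma_Du^i)_k\big).$$
Here $g_k=0$ if $k$ is tight, and $|g_k|\le\varepsilon\Lambda\Psi$ for large $\Lambda$. It follows that $\|\Gamma\xi\|_\infty\le c_1\Phi(\xi)$ for some $c_1$. Since $\Phi$ is a polyhedral seminorm, (1) is a polyhedral norm.

Write $\Phi=\Lambda\Psi+W$. We check that no move increases $\Phi$.

*A move $(i,j)$ in $D$* leaves $\Psi$ and $g$ unchanged and alters only the entry $\eta_j$ of $\eta$. Its new value satisfies
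$$|\gamma_{ij}||\eta_j|\le W\sum_{l\in D,\,l\neq j}|\gamma_{il}|v_l+|g_i|\le|\gamma_{ij}|v_jW,$$
because $g_i=0$ when $i$ is tight and $|g_i|\le\varepsilon W$ when $i$ is slack. So $W$ does not increase.

*A move $(i,j)$ in $U$* changes $\xi_j$ by some amount $t$. It lowers $|z_i|$ by $|\gamma_{ij}t|$ and raises each other $|z_k|$ by at most $|\gamma_{kj}t|$. If $j$ is tight, then $\Psi$ does not increase, and $\eta$ is unchanged because crossing edges at $j$ end at slack species. If $j$ is slack, then $\Psi$ falls by at least $\varepsilon|t|$, while $W$ rises by at most $\varepsilon\Lambda|t|$ for large $\Lambda$.

Thus $\hat V(P_{ij}z)\le\Phi(Q_{ij}\xi)\le\Phi(\xi)$ whenever $\Gamma\xi=z$, and Lemma 1 applies. Without crossing edges, $g=0$ and $\eta=\xi_D$, and the same estimates apply to each term of the simpler $\Phi$. ∎

### Proof of Theorem 3

Let the edge $e=(i,j)$ carry $q$ relays. Divide the net rates of its new steps, and the currents of its new species, by $\gamma_{ij}$. This changes the constant in (2) by a factor independent of the extension. Call the rescaled rates $\xi_{e,1},\dots,\xi_{e,q}$, and put $\xi_{e,0}=\xi_j$. We call these variables *registers*. The currents are
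$$\xi_{e,r-1}-\xi_{e,r}\quad(1\le r\le q),\qquad z_i=\sum_{e=(i,j)}\gamma_{ij}\,\xi_{e,q}.\tag{4}$$

#### Sufficiency

Assume statement 1. Extend the splitting to the chain on each edge $(i,j)$ as follows.

* If the edge lies inside $U$, put the chain in $U$ with species weights $w_i|\gamma_{ij}|$. Its steps are tight.
* If it lies inside $D$, put the chain in $D$ with reaction weights $v_j$. Its species are tight.
* If it is crossing and $j$ is slack, put the chain in $U$ with species weights $\tau$. Its last step is slack and the others are tight.
* If it is crossing and $j$ is tight, then $i$ is slack. Put the chain in $D$ with reaction weights $\tau$. Its first species is slack and the others are tight.

Choose $\tau>0$, independently of the extension, so that each old positive gap keeps at least half its value.

Extend each vector $u$ of Section 3.2 by $u_j$ along a chain $(i,j)$ inside $D$. Extend each vector $p$ of the previous proof by $p_i\gamma_{ij}$ along a chain $(i,j)$ inside $U$. Extend both by zero on crossing chains. By (4), they still satisfy their defining equations, so DS1–DS3 hold.

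The constants $\varepsilon$, $\Lambda$, $c_1$ and $\max_l\Phi(\mathbf e_l)$ are controlled by the following quantities: the extreme weights, the least positive gap, the largest absolute row and column sums, the number of crossing edges, and the largest entries of the vectors $u,p$. All of these have bounds independent of the extension. Hence $c_1\hat V$ satisfies (2) with a common $c$. This proves statement 2, which implies 3 and 4.

#### Runs and transposition

For necessity, let $\Gamma^q$ be the matrix (4) with $q$ relays on every edge. The moves *on the edge* $e=(i,j)$ are:

* the *forward copies* $\xi_{e,r}\leftarrow\xi_{e,r-1}$;
* if $e$ is two-way, the *backward copies* $\xi_{e,r-1}\leftarrow\xi_{e,r}$;
* if $e$ is two-way, the *solve*, which resets $\xi_{e,q}$ so that $z_i=0$.

A *run* is an initial vector $\xi$ followed by a sequence of moves. Consider the property
$$\text{all currents in every run of }\Gamma^q\text{ from }\xi\text{ have modulus at most }c\|\xi\|_1 .\tag{B}$$
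By Lemma 1, there are three cases to treat.

* **(I)** Statement 3 holds. Then (B) holds for all $q$ with one $c$.
* **(II)** The coefficients are unit and the extension with six relays has an RLF. Then (B) holds for $q=6$.
* **(III)** $\tilde{\mathscr N}$ is conservative and statement 4 holds. Then (B) holds for each $q$, with $c$ depending on $q$.

When the currents in a run are bounded, adjacent registers differ by a bounded amount, and each move changes a register by a bounded amount.

Property (B) bounds the entries of all matrices $\Gamma^qQ_1\cdots Q_t=P_1\cdots P_t\Gamma^q$. Replace $\Gamma$ by $\Gamma^T$, keeping the same two-way edges. Up to fixed scalings and reversal of each chain, $(\Gamma^T)^q$ equals $(\Gamma^q)^T$, and its moves are the transposes of the $P$'s. So (B) passes to the transposed system. This is the duality of [11]; see also [5]. It exchanges species with reactions and joins with branches, and it reverses all arcs. The lemmas below do not use AS1, so each has a transposed version.

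#### Simulation of delayed iterations

The next construction uses delays to remove cancellations of sign, an idea due to Chazan and Miranker [12].

Let $J$ be a set of reactions and $\mathcal A$ a set of two-way edges at $J$. Assume that each species met by $\mathcal A$ either has exactly one edge in $\mathcal A$, or has exactly two edges to $J$, both in $\mathcal A$. In the second case, call it a *link*. Freeze the registers on the edges of reactions outside $J$.

For $(i,j)\in\mathcal A$, suppose that each edge $(i,l)$ with $l\in J$ carries the value $\xi_l$. Then the equation $z_i=0$ reads
$$\xi_j=b+\sum_{l\in J\setminus\{j\}}a_l\xi_l,\qquad a_l=-\gamma_{il}/\gamma_{ij},\tag{5}$$
where $b$ comes from the frozen registers.

A *state* is a pair $s=(j,\sigma)\in J\times\{\pm1\}$. Each $(i,j)\in\mathcal A$ is an *action* at $s$. It has reward $\sigma b$ and gives weight $|a_l|$ to the state $(l,\sigma\operatorname{sgn}a_l)$ whenever $a_l\ne0$. A *policy* is a nonempty set $K$ of states, with one action at each, whose weights stay in $K$. It defines a nonnegative matrix $A$ and a reward vector $(b_s)$.

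**Lemma 7.** *Let $q\ge6$. Take a policy in which either the link actions form no cycle, or $K$ is one cycle of link actions. There are delays $d_{ss'}\in\{0,1,2\}$, positive for non-link actions and not all zero on any cycle, with the following property. For every solution of*
$$y_s(t)=b_s+\sum_{s'}A_{ss'}\,y_{s'}(t-d_{ss'}),\qquad t\ge1,\tag{6}$$
*there is a run, divided into rounds of bounded length, in whose round $t$ the register $\xi_j$ takes the value $\sigma y_{(j,\sigma)}(t)$ for each $(j,\sigma)\in K$. The run uses only edges between the reactions and species of the chosen actions. The $\ell_1$ norm of its unfrozen initial registers is independent of $q$.*

*Proof.* A value passes through a link by forward copies, a solve, and backward copies. If $K$ is a cycle of links, carry one value around it once per round. Otherwise, give all link actions delay zero.

For each chosen non-link action $(i,j)$, use the other edges from $J$ to $i$ as queues. These edges are not in $\mathcal A$. Waiting values occupy registers $q-1,q-2,\dots$. A *write* appends the current value of the reaction. A *read* shifts the oldest value into register $q$.

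In each round, treat the states with non-link actions in a fixed order. For each, read the queues at its species and solve. The result stays in the last register of the chosen edge. From there it can be copied to the reaction, and onward through links, as often as needed. So the values of this state, and of all states that depend on it through links alone, can be brought to their reactions and written into the queues that need them.

In each round, a queue receives and delivers the values of at most two states, in fixed orders. If the two orders agree, preload the values at time $0$, which gives delay $1$. If values are written in the order $s,s'$ and read in the order $s',s$, preload the signed values of $y_{s'}(-1),y_s(0),y_{s'}(0)$. This gives delay $2$ for $s'$ and delay $1$ for $s$. At most five values ever wait in a queue. ∎

#### Structure of a component

**Lemma 8.** *If a component contains a join and a branch, then some run of $\Gamma^q$ has unbounded currents. This holds for all large $q$, and for $q=6$ when the coefficients are unit.*

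*Proof.* Let $q\ge2m+2$. An *$m$-train of height $a$* on $e$ is the vector with $\xi_{e,2}=\xi_{e,4}=\dots=\xi_{e,2m}=a$ and all other registers zero. Copies shift the contents of an edge forward, and also backward if the edge is two-way. A train can therefore change edges in two ways.

* It passes through a species, from $e=(i,l)$ to another two-way edge $f=(i,j)$. Repeatedly shift $e$ forward, shift $f$ backward, and solve on $f$. The height is multiplied by $-\gamma_{il}/\gamma_{ij}$.
* It passes through a reaction $j$, from a two-way edge $f$ to another edge $e$. Repeatedly shift $f$ backward into $\xi_j$ and shift $e$ forward. The height is unchanged.

In both cases all other registers end at zero. Following a directed walk, a train can thus be carried between any two edges of a component. Its height changes by a nonzero factor independent of $m$ and $q$.

At a join $j$, take two-way edges $e_1,e_2$ and a third edge $e_3$ of the component. Shift a $1$-train on $e_1$ to register $1$. Let $\xi_j$ copy alternately $a$ from $e_1$ and $0$ from $e_2$, shifting $e_3$ forward each time. Finally erase $\xi_{e_1,1}$ by a forward copy. This turns a $1$-train into an $m$-train of the same height.

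At a branch, take two-way edges $f_1,f_2$ and a third edge $f_3$ of the component, with coefficients $\gamma_1,\gamma_2,\gamma_3$. Shift an $m$-train forward through the last register of $f_3$. Solve on $f_1$ whenever this register becomes $a$, and on $f_2$ whenever it returns to $0$. Each solve on $f_1$ adds $-a\gamma_3/\gamma_1$ to $\xi_{f_1,q}$. Erase $\xi_{f_2,q}$ by a forward copy. Then shift $f_1$ backward, clearing its last register by a solve. The result is a $1$-train of height $-ma\gamma_3/\gamma_1$.

Combining these steps returns a $1$-train on $e_1$ to itself, multiplied by $m\theta$, where $\theta\neq0$ does not depend on $m$. With unit coefficients, $|\theta|=1$. Choose $m|\theta|>1$ and repeat. ∎

We now regard each component $\mathcal C$ as a system of its own, and compute gaps within $\mathcal C$. Positive weights are *admissible* if these gaps are nonnegative.

**Lemma 9.** *Assume (B) for some $q\ge6$. Then a component without a branch has admissible reaction weights $v$, and a component without a join has admissible species weights $w$.*

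*Proof.* By transposition it suffices to prove the first claim. It is trivial for a single node. Otherwise every reaction of $\mathcal C$ has a two-way edge, and we define
$$T(v)_j=\max_{i:\,(i,j)\text{ two-way}}\ \sum_{l\in\mathcal C,\,l\ne j}\frac{|\gamma_{il}|}{|\gamma_{ij}|}v_l .$$
Brouwer's theorem, applied to $(v+T(v))/\|v+T(v)\|_1$ on the simplex, gives a nonzero $v\ge0$ with $T(v)=\lambda v$. If $v_j=0$, then $v_l=0$ for every path $l\to i\to j$ in $\mathcal C$. Strong connectivity therefore makes $v$ positive. If $\lambda\le1$, then $v$ is admissible.

Suppose that $\lambda>1$, and choose a maximizing edge at each reaction. A species chosen by two reactions has no other edge in $\mathcal C$, which would give $\lambda^2=1$. So the chosen edges form a matching $\mathcal A$, and there are no links.

Apply Lemma 7 to all states, with frozen registers zero and $y_{(j,\sigma)}(0)=y_{(j,\sigma)}(-1)=v_j$. Induction gives $y_{(j,\sigma)}(t)\ge\lambda^{t/2}v_j$. Thus $\xi_j$ varies by at least $2\lambda^{t/2}v_j$ within round $t$, contradicting (B). ∎

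This settles case (III). Take a positive conservation law and a positive flux of $\tilde{\mathscr N}$, listing reverse reactions separately. On each arc of its Petri-net, place the product of the stoichiometric coefficient, the conservation coefficient and the flux. This is a positive circulation, so every arc lies on a cycle. After identifying added species with their originals and reactions with their reverses, we see that no edge joins two components. Put the components without a branch in $D$ and the rest in $U$. Lemmas 8 and 9 give a dominant splitting.

From now on we are in case (I) or (II). Set $q(m)=2m+6$ in case (I) and $q(m)=6$ in case (II).

Gaps add when weight vectors are added. Each component without a branch therefore has an admissible $v$ with a smallest set of tight species, and we fix one. Likewise, we fix $w$ on each component without a join. Until the final step, *tight* and *dependent* refer to these weights and to the matrix of the component. All gaps of a tight node are zero: if it has two gaps, they are nonnegative and opposite.

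Within a component without a branch, let $H$ be the graph formed by the edges at tight species. We claim that the connected pieces of $H$, which we call *cores*, are strongly connected.

To see this, let $\phi_j$ count the reactions that can reach $j$ in $H$, including $j$. For a path $l\to i\to j$ in $H$ we have $\phi_l\le\phi_j$, with equality only if $j$ can reach $l$. Replace $v_j$ by $(1+\tau\phi_j)v_j$ for small $\tau>0$. Slack species stay slack, and the gap at a tight species becomes
$$\tau\sum_{l\in\mathcal C,\,l\ne j}|\gamma_{il}|v_l(\phi_j-\phi_l)\ge0 .$$
By minimality this vanishes. So every arc of $H$ lies on a cycle, which proves the claim. By transposition, the tight reactions of a component without a join also form strongly connected cores.

#### Edges between components

A reaction $j$ *oscillates* if there are $\Delta,c_0>0$ such that, for every $m$, some run of $\Gamma^{q(m)}$ has these properties:

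* its initial vector has $\ell_1$ norm at most $c_0$;
* $\xi_j$ takes alternately, $m$ times each, two values at least $\Delta$ apart;
* its moves and nonzero initial relay registers lie on edges whose species can reach $j$, and all other registers start at zero.

The reaction oscillates *locally* if only edges of its own component are needed. A species is *sensitive* if it oscillates locally in the transposed system.

**Lemma 10.**

*(a) All reactions of a component with a join oscillate locally. So do the tight reactions of a component without a join.*

*(b) Let $(i,j)$ be an edge between different components, and let $j$ oscillate. Then all reactions in the component of $i$ oscillate, and $i$ is not sensitive.*

*Proof.* (a) Suppose there is a join, and let $l$ be any reaction of the component. In case (I), turn a $1$-train into an $m$-train, carry it to a two-way edge of $l$, and shift it through $\xi_l$. In case (II), make a $2$-train, let only its first pulse pass through $\xi_l$, and carry the second back to the join. All heights are $\pm1$, so this can be repeated indefinitely.

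Suppose there is no join, and let $j_0$ be tight. If $j_0$ has two two-way edges, let it copy alternately $1$ from one and $0$ from the other.

Otherwise, choose for each species in the core of $j_0$ the first edge of a shortest path to $j_0$ in that core. These edges form a matching that covers $j_0$. Indeed, a reaction chosen twice is not $j_0$ and has only those two species in the component. One of them is closer to $j_0$ than the reaction is, and would not have chosen it.

For matched reactions $j\ne l$, put
$$M_{jl}=|\gamma_{i(j)l}|/|\gamma_{i(j)j}|,\qquad M_{jj}=0,\qquad\omega_j=w_{i(j)}|\gamma_{i(j)j}|,$$
where $i(j)$ is the partner of $j$. Tightness gives $\sum_j\omega_jM_{jl}=\omega_l$. So $\omega_jM_{jl}/\omega_l$ is the transition probability from $l$ to $j$ of a Markov chain, in which every state can reach $j_0$.

Its stationary distribution, divided entrywise by $\omega$, is a vector $y^*\ge0$ with $My^*=y^*$ and $y^*_{j_0}>0$. With frozen registers zero, $y_{(j,\sigma)}(t)\equiv y_j^*$ solves (6). By Lemma 7, $\xi_{j_0}$ takes both values $\pm y^*_{j_0}$ in every round.

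(b) Let $\mathcal C$ be the component of $i$. No node of $\mathcal C$ can reach $j$. So the run for $j$ does not affect the currents in $\mathcal C$, and it is unaffected by moves on $(i,j)$ or inside $\mathcal C$.

Whenever $\xi_j$ takes one of its two values, transmit it along $(i,j)$ and then along a simple path to a given reaction $l\in\mathcal C$. This makes $\xi_l$ a fixed nonzero multiple of $\xi_j$, so $l$ oscillates.

Suppose that $i$ is sensitive. Let $z'$ collect the currents of the species of $\mathcal C$ and of the relays inside it. Moves inside $\mathcal C$ act linearly on $z'$. For even $m$, sensitivity gives a vector $\zeta$ with $\|\zeta\|_1\le c_0'$, and products $\Pi_1,\dots,\Pi_m$ of these moves, such that $\zeta^T\Pi_1\cdots\Pi_t\mathbf e_i$ alternates between two values at least $\Delta'$ apart.

Copy the first of the two values of $\xi_j$ along $(i,j)$, and call the resulting current vector $z_0'$. Later copies add alternately $\pm\kappa\mathbf e_i$ to $z'$, where $|\kappa|\ge|\gamma_{ij}|\Delta$. Follow these copies by $\Pi_m,\Pi_{m-1},\dots,\Pi_1$ in turn. The final vector satisfies
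$$z'-\Pi_1\cdots\Pi_mz_0'=\pm\kappa\sum_{t=1}^m(-1)^t\,\Pi_1\cdots\Pi_t\mathbf e_i .$$
Both vectors on the left occur in runs with initial norm at most $c_0$. Multiplying by $\zeta^T$ and using (B) gives $\tfrac m2|\gamma_{ij}|\Delta\Delta'\le2cc_0c_0'$, which fails for large $m$. ∎

**Lemma 11.** *Let $\mathcal C$ have no branch, and suppose that an edge from another component ends at a dependent species $i_0\in\mathcal C$. Then all species of $\mathcal C$ are tight, no edge leaves $\mathcal C$, and $\mathcal C$ has no join.*

*Proof.* Fix $q=q(1)$. Let $J$ and $\mathcal A$ be the reactions and two-way edges of the core of $i_0$. Rescale the columns so that $v=\mathbf 1$. The weights of each action then sum to one.

Freeze the last register of the entering edge at $1$, and the other frozen registers at $0$. Distinct cores share no reaction, so row $i_0$ depends on the other rows of its own core. Hence the equations (5), taken over all of $\mathcal A$, have no common solution.

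*Step 1: a policy with positive mean reward.* Suppose that some function $h$ on the states satisfies
$$h_{(j,\sigma)}\ge\sigma b+\sum_l|a_l|\,h_{(l,\sigma\operatorname{sgn}a_l)}\tag{7}$$
for every action. Then $\bar h_j=h_{(j,+)}+h_{(j,-)}$ satisfies $\bar h_j\ge\sum_l|a_l|\bar h_l$. Its minimum propagates through the strongly connected core, so $\bar h$ is constant. All inequalities (7) are therefore equalities. But then $(h_{(j,+)}-h_{(j,-)})/2$ solves every equation (5), a contradiction.

We now use the standard duality argument for average-reward decision processes [13]. By Farkas' lemma, there is a nonnegative measure on state-action pairs that has positive total reward and balances inflow with outflow at each state. Take one of minimal support, and choose one supported action at each state that has one. The resulting chain has a closed irreducible class $K$ with stationary distribution $\pi$.

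Its mean reward $\sum_s\pi_sb_s$ is positive. Otherwise, subtracting the largest possible multiple of $\pi$ from the measure would reduce its support and keep its reward positive.

*Step 2: the policy covers $\mathcal C$.* By irreducibility, any cycle of link actions is all of $K$, so Lemma 7 applies. Put $\bar d_s=\sum_{s'}A_{ss'}d_{ss'}$. Then (6) has a solution
$$y_s(t)=h_s+\delta t,\qquad\delta=\frac{\sum_s\pi_sb_s}{\sum_s\pi_s\bar d_s}>0,\tag{8}$$
because $(I-A)h=(b_s-\delta\bar d_s)_s$ is solvable for this $\delta$. By (B), the corresponding run has bounded currents. This has two consequences.

First, $K$ does not contain both states of one reaction, since $\xi_j$ would then vary without bound within single rounds.

Second, every edge at a reaction of $K$ is used in the run, since otherwise $\xi_j-\xi_{e,1}$ would be unbounded. So every neighbor of such a reaction is the species of a chosen action. Conversely, all neighbors in $\mathcal C$ of those species are reactions of $K$. These reactions and species therefore make up $\mathcal C$. All its species are tight, and no edge leaves it.

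*Step 3: there is no join.* A link chosen from both ends would give a closed cycle of two states with total reward zero, which is impossible. So the chosen edges form a matching.

Take this matching as the new $\mathcal A$, and use all other edges of $\mathcal C$ as queues. Each reaction has only one state in $K$. The schedule of Lemma 7 can therefore run two copies $y',y$ of (6), with all delays $1$, reading and writing in the order $y',y$.

Suppose that $j$ is a join. Let $e_1$ be its chosen edge, $e_2$ another two-way edge, and $e_3$ a third edge. Alter its part of round $t$ as follows, suppressing its sign $\sigma$.

1. Compute $y'(t)$ and store it in the free register $\xi_{e_2,1}$.
2. Compute $y(t)$ and write it into $e_3$.
3. Copy $y'(t)$ back from $e_2$ and write it into all queues at $j$.
4. Copy $y(t)$ again from $e_1$ and write it into all these queues except $e_3$.

Only $e_3$ is now written in the opposite order. Preloaded as in Lemma 7, it delays $y'$ by $2$ and $y$ by $1$. Choose both copies of the form (8). Their slopes differ, so $\xi_j$ varies without bound within single rounds. This contradicts (B). ∎

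#### Construction of the splitting

Call a component *initial* if it has no join and an edge leaves it from a dependent reaction. By the transpose of Lemma 11, it then has no branch, and all its reactions are tight.

Let $D$ consist of the following components and all components reachable from them:

* components with a join;
* initial components;
* components entered by an edge from a tight reaction of another component.

Let $U$ be the rest. By Lemma 10, every reaction in $D$ oscillates. By the transpose of Lemma 10(a), a species is sensitive if it is tight or its component has a branch. Lemma 10(b) thus gives the following for each edge $(i,j)$ between components:

> $(*)$ If $j\in D$ or $j$ is tight, then $i\in D$, the component of $i$ has no branch, and $i$ is slack.

This proves DS1. By $(*)$ and Lemma 8, no component in $D$ has a branch, and by definition none in $U$ has a join. So the weights $v$ and $w$ are available where they are needed. Also by $(*)$, edges between components of $U$ start at slack reactions, edges between components of $D$ end at slack species, and crossing edges have a slack end.

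No edge leaves a component of $U$ from a dependent reaction, since initial components lie in $D$. Suppose that an edge enters a component of $D$ at a dependent species. By Lemma 11, that component has no join, is not initial, and has only tight species. It belongs to $D$ only because it is entered by an edge as in $(*)$. That edge ends at a slack species, a contradiction.

Number the components so that edges between them increase the number. On the component numbered $a$, multiply $w$ by $\tau^a$ if it lies in $U$, and multiply $v$ by $\tau^{-a}$ if it lies in $D$. For small $\tau>0$, slack nodes stay slack when the gaps are computed in all of $U$ or $D$. Tight nodes acquire no new terms. Each tight column of $\Gamma_U$, and each tight row of $\Gamma_D$, is supported in its own component, so dependence is unchanged. Hence DS2 and DS3 hold, and statement 1 follows.

#### Decision procedure

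Components, joins and branches are read from the graph. For each node, a linear program decides whether some admissible weights make it slack. Adding the solutions gives weights with a smallest tight set, and dependence is a rank computation.

If a component has both a join and a branch, or lacks the weights of Lemma 9, answer no. Otherwise, form the candidate splitting above and test DS1–DS3, with a rational $\tau$ of polynomial size determined by the gaps and the matrix entries. If any dominant splitting exists, then statement 3 holds, so this candidate passes the test. All steps take polynomial time. ∎
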